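# Equalized Odds and Resource Monotonicity: A Proof by Shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gölz, Kahng, and Procaccia studied how to allocate a divisible resource among finitely many groups, each sorted into finitely many buckets by a calibrated classifier. They proved that, under equalized odds, resource monotonicity costs nothing in efficiency: the optimal allocations can be chosen so that no bucket loses when the budget grows. We give a short, self-contained proof of this theorem. Each group starts by filling its buckets greedily. We then repeatedly replace a stretch of this schedule by a straight line, an operation that cannot destroy monotonicity.

## 1 Introduction

When a lender has more money to lend, should any applicant end up with less? The fair-division axiom of *resource monotonicity* says no. A lender who serves applicants in order of their scores satisfies it automatically. Matters are less clear under *equalized odds* [7], which requires the average treatment of qualified applicants, and that of unqualified applicants, to be the same in all groups. An optimal allocation may then have to serve some low scores before the high scores are exhausted, and these choices must be coordinated across all budgets.

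Gölz, Kahng, and Procaccia [5, Theorem 2] showed that such coordination is always possible. Our aim is to prove their theorem more simply.

### 1.1 Our Approach

We describe a group's allocations for all budgets by a single increasing path, and we plot the true positive rate along this path against the budget. For the greedy path, the plot is concave and piecewise linear. No equalized-odds allocation beats the lower envelope of the groups' greedy plots, and this envelope is a minimum of finitely many lines.

Now suppose that a group's plot rises above one of these lines and later returns to it. Between these two budgets, we let the group's allocation take a straight shortcut. The path is still increasing, and the new plot is exactly the minimum of the old plot and the line. Once every line has been treated, all groups follow the envelope, which proves the theorem.

### 1.2 Related Work

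The model, the theorem, and the plan of making each group follow the envelope separately are due to Gölz et al. [5], who build on the geometric view of Hardt et al. [7]. Their proof reorders pieces of the greedy path, locating each piece with a sliding window. They also observe that linear interpolation preserves monotonicity, and use it to fill in the budgets between corners of the envelope. We show that interpolation alone suffices.

The theorem can also be derived from the comparison of statistical experiments. With two states, an intersection of regions of achievable error rates is again such a region [1, Section 4]. By a theorem of Blackwell [2, Theorem 10], each group's score can therefore be randomized into a common score, which one then thresholds. This route moves the difficulty into Blackwell's theorem. The closest argument to ours is Shiraishi's elementary proof of that theorem [10, Section 2], which prolongs the edges of one Lorenz curve, from left to right, until they meet another. We compare the proofs in Section 5.

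Reaching a concave function by cutting with one line at a time is an idea of Chacon and Walsh [3], who used it for Skorokhod embedding; see the survey by Obłój [9]. It also appears for integrated quantile functions [6] and in a constructive proof of Strassen's theorem [8]. Our contribution is to apply the cuts directly to paths of allocations, in coordinates where a cut is just an interpolation. The proof does not rely on any of these results.

## 2 The Model

We use the setting of [5]. There are finitely many groups. Group $g$ is divided into buckets labeled by a finite set $P_g\subseteq[0,1]$. Bucket $p$ contains $d_g^p>0$ agents, of whom a fraction $p$ are *positive* and the rest are *negative*. The numbers of positive and negative agents in the group are
$$D_g^+=\sum_{p\in P_g}p\,d_g^p\qquad\text{and}\qquad D_g^-=\sum_{p\in P_g}(1-p)\,d_g^p .$$
Both are taken to be nonzero, so that the means below are defined.[^1] Let $D^+=\sum_g D_g^+$, $D^-=\sum_g D_g^-$, and $D=D^++D^-$.

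For a real budget $k\in[0,D]$, an *allocation of $k$ units* gives each group a vector $\ell_g$ in the box $B_g=\prod_{p\in P_g}[0,d_g^p]$, with $\sum_{g,p}\ell_g^p=k$. The agents in a bucket share its units equally. The *efficiency* of the allocation is $\sum_{g,p}p\,\ell_g^p$, the amount that reaches positive agents.

The *signature* of $\ell\in B_g$ consists of the mean amounts received by the group's positive and negative agents:
$$x_g(\ell)=\frac{1}{D_g^+}\sum_{p\in P_g}p\,\ell^p,\qquad y_g(\ell)=\frac{1}{D_g^-}\sum_{p\in P_g}(1-p)\,\ell^p .$$
An allocation satisfies *equalized odds* if all groups have the same signature. An allocation algorithm is *resource monotone* if, for any fixed groups and buckets, each $\ell_g^p$ that it returns is a nondecreasing function of $k$.

## 3 Equalized Odds as a Knapsack Problem

If all groups have signature $(x,y)$, then $D^+x+D^-y$ units are handed out and the efficiency is $D^+x$. We therefore define the *cost* of $\ell\in B_g$ to be
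$$c_g(\ell)=D^+x_g(\ell)+D^-y_g(\ell).$$
Intuitively, this is the budget needed to treat the whole population as $\ell$ treats group $g$. Since $c_g$ and $x_g$ together determine the signature, we have the following reformulation.

> $(*)$ Vectors $\ell_g\in B_g$ form an equalized-odds allocation of $k$ units if and only if they all have cost $k$ and $x_g(\ell_g)$ has the same value $x$ for all $g$. The efficiency is then $D^+x$.

A *schedule* for group $g$ is a componentwise nondecreasing function $a:[0,D]\to B_g$ with $c_g(a(k))=k$ for all $k$. Its *profile* is the function $k\mapsto x_g(a(k))$. What is the best profile that a group can achieve on its own? The answer is given by the familiar greedy rule for the fractional knapsack problem [4].

**Proposition 1.** *Every group $g$ has a schedule whose profile $F_g$ is continuous, concave, and piecewise linear, with $F_g(0)=0$, $F_g(D)=1$, and $x_g(\ell)\le F_g(c_g(\ell))$ for all $\ell\in B_g$.*

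*Proof.* A unit placed in bucket $p$ adds $v_p=p/D_g^+$ to $x_g$, and it adds $w_p=p\,D^+/D_g^++(1-p)\,D^-/D_g^->0$ to the cost. Filling every bucket gives $x_g=1$ at cost $D$.

Obtain $a(k)$ by filling the buckets one after another, in nonincreasing order of $v_p/w_p$, until the cost reaches $k$. This is a schedule. Its profile $F_g$ runs continuously from $0$ to $1$, with one linear piece of slope $v_p/w_p$ for each bucket. The slopes do not increase, so $F_g$ is concave.

Now let $\ell\in B_g$ have cost $k$, and let $\rho$ be the slope of a piece of $F_g$ at $k$. In $a(k)$, the buckets with $v_p>\rho\,w_p$ are full and those with $v_p<\rho\,w_p$ are empty. Since $a(k)$ and $\ell$ have the same cost,
$$F_g(k)-x_g(\ell)=\sum_{p\in P_g}(v_p-\rho\,w_p)\,\bigl(a^p(k)-\ell^p\bigr)\ge 0. \qquad\square$$

## 4 Achieving Resource Monotonicity

**Theorem 2** (Gölz, Kahng, and Procaccia [5]). *In the model of Section 2, some resource-monotone algorithm returns, for every instance and every budget $k\in[0,D]$, an equalized-odds allocation that is as efficient as any equalized-odds allocation of $k$ units.*

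*Proof.* Let $m=\min_h F_h$, where $h$ ranges over all groups. By $(*)$ and Proposition 1, no equalized-odds allocation of $k$ units has efficiency above $D^+m(k)$. It thus suffices to find, for every group $g$, a schedule $j_g$ with profile $m$. Indeed, the algorithm that returns $(j_g(k))_g$ on budget $k$ is then resource monotone. By $(*)$, it allocates exactly $k$ units, satisfies equalized odds, and has efficiency $D^+m(k)$.

Extend the linear pieces of all the $F_h$ to affine functions $L_1,\dots,L_n$, listed in any fixed order. A concave piecewise linear function is the minimum of its extended pieces, so $m=\min(L_1,\dots,L_n)$. In particular, $L_i(0)\ge m(0)=0$ and $L_i(D)\ge m(D)=1$ for all $i$.

Start with the greedy schedule of $g$, and apply Lemma 3 below to $L_1,\dots,L_n$ in turn. The lemma applies each time, because every function $\min(F_g,L_1,\dots,L_i)$ is continuous and concave, with value $0$ at $0$ and value $1$ at $D$. The final schedule has profile $\min(F_g,m)=m$. $\square$

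**Lemma 3.** *Let $a$ be a schedule for $g$ with a continuous, concave profile $\varphi$. Let $L$ be an affine function with $L(0)\ge\varphi(0)$ and $L(D)\ge\varphi(D)$. Then some schedule for $g$ has profile $\min(\varphi,L)$.*

*Proof.* If $\varphi\le L$ everywhere, keep $a$. Otherwise, note that $\varphi-L$ is continuous, concave, and nonpositive at $0$ and $D$. Hence it is positive exactly on an interval $(s,t)$, and it vanishes at $s$ and $t$. Let $b$ agree with $a$ outside this interval, and take the shortcut
$$b(k)=a(s)+\frac{k-s}{t-s}\,\bigl(a(t)-a(s)\bigr)\qquad\text{for } s\le k\le t .$$
Since $a(s)\le a(t)$ componentwise, $b$ is nondecreasing and stays in $B_g$.

On $[s,t]$, both $c_g(b(k))$ and $x_g(b(k))$ are affine in $k$. They agree with $k$ and $L(k)$, respectively, at both endpoints, and hence on the whole interval. So $b$ is a schedule. Its profile is $L$ where $\varphi>L$, and $\varphi$ elsewhere. $\square$

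The construction is a finite procedure. All schedules involved are piecewise linear, and each shortcut adds at most two breakpoints, which are found by solving linear equations.

**Example.** Let Group 0 have buckets labeled $1,\frac12,0$ with four agents each, and let Group 1 have buckets labeled $\frac23,\frac13$ with six agents each. Then $D=24$, every unit has cost $2$, and
$$F_0(k)=\min\Bigl(\frac{k}{12},\ \frac13+\frac{k}{24},\ 1\Bigr),\qquad F_1(k)=\min\Bigl(\frac{k}{18},\ \frac13+\frac{k}{36}\Bigr)=m(k).$$
Group 1 keeps its greedy schedule. For Group 0, the line $k/18$ produces a shortcut from $(0,0,0)$ at $k=0$ to $(4,4,1)$ at $k=18$. The line $\frac13+\frac{k}{36}$ produces a second shortcut, which leaves the first at $k=12$, at the point $(\frac83,\frac83,\frac23)$, and ends at $(4,4,4)$. At $k=12$, for instance, each group receives six units and has signature $(\frac23,\frac13)$.

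## 5 Discussion

Where does the saving come from? The proofs of Gölz et al. [5] and Shiraishi [10] both realize the first edge of the target curve and then recurse on what is left over. Both must therefore describe the leftover curve and prove that it still dominates the rest of the target. In [5], the first edge is found by the sliding-window argument, and the allocations are recovered by composing reorderings and integrating a reordered derivative. In [10], one tracks residual vectors and assembles a stochastic matrix from them. To reach Theorem 2 that way, one must also identify the common score and turn the matrices into optimal allocations.

Our proof has no leftover instance. It holds a complete schedule at every stage, and the whole effect of a step is the formula $\varphi\mapsto\min(\varphi,L)$. As a result, the lines can be taken in any order, redundant lines do no harm, and the corners of the envelope never have to be identified. Indexing schedules by cost also removes the need to intersect regions of signatures with a budget line, and buckets labeled $0$ or $1$ need no special treatment.

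[^1]: Theorem 2 also holds if we admit groups with only one kind of agent and ignore their undefined means. Run the construction on the groups that have both kinds, with $D^+$ and $D^-$ still counting everyone. Their common signature $(x(k),y(k))$ is nondecreasing in $k$. Give $x(k)$ to each remaining positive agent and $y(k)$ to each remaining negative agent. The total is $k$, and the upper bound on efficiency holds as before. If no group has both kinds, spread $\min(k,D^+)$ units evenly over the positive agents and the rest evenly over the negative agents.
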